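# A Short Proof of Bayes Optimal Classification for Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Nijssen (2008) that the Bayes optimal classifier over all decision trees satisfying frequency and depth constraints is a weighted vote of rules, with weights computable in time linear in the number of rules. We observe that the recursion for a sum over trees becomes a linear system once a test example is fixed. Adding its equations with suitable multipliers gives one identity, from which the predictions, their normalization and the individual weights all follow. Trees are decomposed only once, at the root.

## 1. Introduction

We consider the problem of predicting a class by averaging over decision trees. For training data $(\mathbf X,\vec y)$ and a test example $x$, the Bayes optimal prediction is the class $c$ that maximizes

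$$P(c\mid x,\mathbf X,\vec y)=\sum_T P(c\mid x,T,\mathbf X,\vec y)\,P(T\mid \mathbf X,\vec y).$$

Nijssen (2008) showed that this sum over trees is proportional to a sum over rules,

$$\sum_{I\in\mathcal P,\ I\subseteq x} w_c(I),$$

where $\mathcal P$ is the set of itemsets occurring as nodes of feasible trees. The weights do not depend on $x$, and two passes over $\mathcal P$ compute all of them.

The first pass is bottom-up, and is justified by splitting a tree at its root. The work lies in the second, top-down pass. Nijssen expresses its output as a sum over the orderings of an itemset, decomposes the trees along each ordered path, and folds the result back into a recursion. Three general methods also lead to a proof: the inside–outside argument for grammars (Baker, 1979; Goodman, 1999), differentiation of the first pass (Baur & Strassen, 1983; Darwiche, 2003; Eisner, 2016), and the description of the posterior as a branching process (Wong & Ma, 2010; Ma, 2017; Sullivan et al., 2023). All four routes first establish what the top-down values mean, and then use them to predict.

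In this paper we show that the first of these steps can be left out. We use the top-down values only as multipliers, chosen so that terms cancel when equations of the bottom-up pass are added. Their meaning then follows as a special case of the resulting identity.

The ingredients are known. Predicting by adding the test example to the data and recomputing the evidence is due, for tree mixtures of this kind, to Hutter (2005); see also Wong and Ma (2010, Section 4.1). Recursions that are run for each test example were given by Willems et al. (1995) and Helmbold and Schapire (1997) for the prunings of one tree, and by Ma and Bruni (2024) for tree-based densities. Our cancellation is the standard transposition of a linear system, which also underlies backpropagation. Gildea (2020) takes the related view of outside values as functions of inside values. Our contribution is to combine these ideas into a direct proof, which we have not seen elsewhere. The theorem and the algorithm are Nijssen's.

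Section 2 fixes notation and Section 3 describes the model. Section 4 contains the proof and compares it with the other routes. Section 5 works through an example.

## 2. Preliminaries

There are $m$ binary attributes and $C$ classes. Each attribute gives two *items* $i$ and $\neg i$, with $\neg\neg i=i$. An *itemset* contains at most one item of each attribute, and an *example* is an itemset with exactly one. We write $I+i$ for $I\cup\{i\}$, and use this notation only if the attribute of $i$ does not occur in $I$. We write $I-i$ for $I\setminus\{i\}$.

The number of training examples of class $c$ that contain $I$ is $f_c(I)$. These counts form the vector $\vec f(I)$, and their sum is $f(I)$.

A *tree rooted at $I$* is a set of itemsets of one of two forms:

- the single leaf $\{I\}$;
- $\{I\}\cup T'\cup T''$, where $I$ is an internal node and $T',T''$ are trees rooted at $I+i$ and $I+\neg i$.

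In the second case the decomposition is unique: the children of $I$ are the two members of size $|I|+1$, and $T'$ and $T''$ consist of the members containing $i$ and $\neg i$ respectively. Every node of a tree rooted at $I$ is a superset of $I$.

A *decision tree* is a tree rooted at $\emptyset$. An example $x$ contains exactly one leaf of a decision tree $T$, namely the leaf $I(T,x)$ to which the tests send it.

## 3. Problem Specification

Fix a frequency threshold $\gamma$ with $1\le\gamma\le f(\emptyset)$ and a depth limit $\delta$ with $1\le\delta\le m$. Unlimited depth corresponds to $\delta=m$. A decision tree is *feasible* if all its leaves, and hence all its nodes, satisfy $f(I)\ge\gamma$ and $|I|\le\delta$.

Let $\mathcal L$ be the set of feasible trees and $\mathcal P$ the set of all their nodes. As in Nijssen (2008), the input is $\mathcal P$ together with the counts $\vec f(I)$, as produced by an itemset miner (Nijssen & Fromont, 2007). **All sums over itemsets below range over $\mathcal P$.**

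For $I\in\mathcal P$, let $\mathcal L(I)$ be the set of trees rooted at $I$ with all nodes in $\mathcal P$, so that $\mathcal L(\emptyset)=\mathcal L$. The items on which $I$ can be split form the set

$$S(I)=\{i\mid I+i\in\mathcal P\text{ and }I+\neg i\in\mathcal P\}.$$

The prior may be any distribution on $\mathcal L$ of the form

$$P(T\mid\mathbf X)\ \propto \prod_{J\in \mathit{internal}(T)}s(J)\prod_{J\in \mathit{leaves}(T)}\ell(J),$$

with given nonnegative factors $s$ and $\ell$ (Nijssen's $P_{intern}$ and $P_{leaf}$). This covers both priors of the original paper:

- The uniform prior has $s=\ell=1$.
- For the size prior of Chipman et al. (1998), let $p(I)=\rho(1+|I|)^{-\beta}$ for parameters $\rho$ and $\beta$. Let $e(I)$ count the attributes that split $I$ into two itemsets of frequency at least $\gamma$. If $|I|<\delta$ and $e(I)>0$, then $s(I)=p(I)/e(I)$ and $\ell(I)=1-p(I)$. Otherwise $s(I)=0$ and $\ell(I)=1$.

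Given the tree, each leaf $J$ independently draws a class distribution $\vec\theta_J$ from $\mathrm{Dir}(\vec\alpha)$, and the labels of its examples are drawn independently from $\vec\theta_J$. By Bayes' rule, up to a factor that does not depend on $c$,

$$P(c\mid x,\mathbf X,\vec y)\ \propto\sum_{T\in\mathcal L}P(T\mid\mathbf X)\int\theta_{I(T,x),c}\prod_{J\in \mathit{leaves}(T)}\Big(\mathrm{Dir}(\vec\theta_J\mid\vec\alpha)\prod_{d=1}^C\theta_{J,d}^{\,f_d(J)}\Big)\,d\mathbf\Theta. \tag{1}$$

The integral is a product of one integral per leaf. A leaf with exponent vector $\vec n$ contributes the Dirichlet moment $B(\vec\alpha+\vec n)/B(\vec\alpha)$, where $B(\vec z)=\prod_d\Gamma(z_d)/\Gamma(\sum_d z_d)$. The leaf contained in $x$ has one extra count, for class $c$. Including the factor $\ell$, an ordinary leaf and the leaf contained in $x$ therefore contribute, respectively,

$$V(I)=\ell(I)\,\frac{B(\vec\alpha+\vec f(I))}{B(\vec\alpha)}\qquad\text{and}\qquad W_c(I)=V(I)\,\frac{\alpha_c+f_c(I)}{\sum_d\alpha_d+f(I)}. \tag{2}$$

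Note that $\sum_cW_c(I)=V(I)$. In this notation, the rule weights defined in Equations 3 and 4 of Nijssen (2008) are

$$w_c(I)=W_c(I)\sum_{\substack{T\in\mathcal L\\ I\in \mathit{leaves}(T)}}\ \prod_{J\in \mathit{internal}(T)}s(J)\prod_{\substack{J\in \mathit{leaves}(T)\\ J\ne I}}V(J). \tag{3}$$

We must show that voting with these weights is Bayes optimal and that they can be computed in linear time.

## 4. Solution Strategy

We keep the factors of internal nodes fixed and let those of the leaves vary. For any function $a:\mathcal P\to\mathbb R$, define

$$Z_a(I)=\sum_{T\in\mathcal L(I)}\ \prod_{J\in \mathit{internal}(T)}s(J)\prod_{J\in \mathit{leaves}(T)}a(J).$$

We start from the usual recursion at the root, which all the routes in Section 1 share.

**Theorem 1.** *For every $a$ and every $I\in\mathcal P$,*

$$Z_a(I)=a(I)+\sum_{\{i,\neg i\}\subseteq S(I)}s(I)\,Z_a(I+i)\,Z_a(I+\neg i), \tag{4}$$

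*where each unordered pair is counted once.*

*Proof.* The single leaf contributes $a(I)$. Every other tree in $\mathcal L(I)$ is given uniquely by a pair $\{i,\neg i\}\subseteq S(I)$, an arbitrary tree in $\mathcal L(I+i)$ and an arbitrary tree in $\mathcal L(I+\neg i)$. Its term is $s(I)$ times the terms of these two trees. Summing over both trees gives (4). $\square$

Put $u=Z_V$. Define multipliers $v$ on $\mathcal P$, in order of increasing size, by

$$v(\emptyset)=1,\qquad v(K)=\sum_{\substack{I\in\mathcal P,\ i\in S(I)\\ I+i=K}}v(I)\,s(I)\,u(I+\neg i)\quad\text{for }K\neq\emptyset. \tag{5}$$

Neither $u$ nor $v$ depends on a test example.

Equation (4) is quadratic, but a test example enters only one side of each split. If we change the leaf factors only on subsets of that example, one factor of each product keeps its old value, and the equations become linear.

**Theorem 2.** *Let $x$ be an example, and suppose that $a(I)=V(I)$ whenever $I\not\subseteq x$. Then*

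$$Z_a(\emptyset)=\sum_{I\subseteq x}v(I)\,a(I).$$

*Proof.* If $J\not\subseteq x$, then no superset of $J$ is contained in $x$, so $Z_a(J)=u(J)$. The example $x$ contains exactly one item of each pair $\{i,\neg i\}$. Hence, for $I\subseteq x$, Equation (4) reads

$$a(I)=Z_a(I)-\sum_{i\in S(I)\cap x}s(I)\,u(I+\neg i)\,Z_a(I+i).$$

Multiply by $v(I)$ and sum over $I\subseteq x$. The subtracted terms are indexed by all $(I,i)$ with $i\in S(I)$ and $I+i\subseteq x$. By (5), those with $I+i=K$ add up to $v(K)Z_a(K)$. Therefore

$$\sum_{I\subseteq x}v(I)\,a(I)=\sum_{I\subseteq x}v(I)Z_a(I)-\sum_{\emptyset\ne K\subseteq x}v(K)Z_a(K)=Z_a(\emptyset).\qquad\square$$

The main theorem now follows by choosing the values of $a$ on the subsets of $x$. We charge unit cost for arithmetic, for evaluating $\Gamma$ and, as in the original analysis, for looking up an itemset with an item added or removed.

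**Theorem 3** (Nijssen, 2008). *The weights (3) satisfy $w_c(I)=v(I)W_c(I)$. For every example $x$ and class $c$,*

$$P(c\mid x,\mathbf X,\vec y)=\frac1{u(\emptyset)}\sum_{I\subseteq x}w_c(I).$$

*All weights can be computed in time $O(|\mathcal P|(\delta+C))$, and hence in time $O(|\mathcal P|\delta C)$.*

*Proof.* We apply Theorem 2 three times, always with $a=V$ outside the subsets of $x$.

*Weights.* Given $I$, choose any example $x\supseteq I$. Set $a(I)=W_c(I)$, and set $a=0$ on the other subsets of $x$. Every decision tree has exactly one leaf contained in $x$, so only trees with leaf $I$ contribute to $Z_a(\emptyset)$, and their sum is (3). Thus $w_c(I)=v(I)W_c(I)$.

*Predictions.* Given $x$, set $a=W_c$ on all subsets of $x$. By (1) and (2), the probability of class $c$ is proportional to $Z_a(\emptyset)=\sum_{I\subseteq x}v(I)W_c(I)$.

*Normalization.* Summed over $c$, the last expression is $\sum_{I\subseteq x}v(I)V(I)$. Taking $a=V$ shows that this equals $u(\emptyset)$. It is positive, because some tree has positive prior probability and Dirichlet moments are positive.

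*Time.* Call $(I,\{i,\neg i\})$ a *split* if $I\in\mathcal P$ and $i\in S(I)$. We find all splits by looking up $K-i$ and $K-i+\neg i$ for each $K\in\mathcal P$ and each unnegated item $i\in K$. There are thus at most $\delta|\mathcal P|$ splits. Algorithm 1 evaluates (4) for $a=V$, and then (5), in an order in which every value is complete before it is used as a factor. It spends constant time per split and $O(C)$ time per itemset. $\square$

**Algorithm 1** Nijssen's two passes, arranged by splits

```
input   P, the class counts, the prior factors
output  the weights w_c(I)
1: list the splits (I,{i,¬i}), bucketed by |I|
2: u[I] := V(I) and v[I] := 0 for all I in P
3: v[∅] := 1
4: for each split (I,{i,¬i}), by decreasing |I|:
5:     u[I]    += s(I) · u[I+i] · u[I+¬i]
6: for each split (I,{i,¬i}), by increasing |I|:
7:     v[I+i]  += v[I] · s(I) · u[I+¬i]
8:     v[I+¬i] += v[I] · s(I) · u[I+i]
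9: w_c[I] := v[I] · W_c(I) for all I in P and all c
```

**Relation to the original statements.** The following checks show that nothing in the original formulation has been lost.

First, in a feasible tree we may replace the subtree at $I$ by any tree rooted at $I$ whose nodes satisfy the constraints. So $\mathcal L(I)$ is exactly the set of subtrees occurring at $I$ in feasible trees, and (4) with $a=V$ is Nijssen's Theorem 1. Using a single split as the replacement shows that $e(I)=|S(I)|/2$ when $|I|<\delta$. The size prior can therefore be read off the list of splits within the time bound.

Second, Nijssen's Theorem 3 sums over all $i\in K$ with $K-i+\neg i\in\mathcal P$. This agrees with (5), because $K\in\mathcal P$ implies $K-i\in\mathcal P$. To see this, take a feasible tree containing $K$, replace every test on the attribute of $i$ by its $i$-branch, and delete $i$ from the itemsets. Every new node is a subset of an old one, so the new tree is feasible, and it contains $K-i$.

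Third, substituting (5) into itself gives one product for each chain of splits from $\emptyset$ to $K$. This is the sum over permutations in Nijssen's Theorem 2, which is now a consequence and no longer a step of the proof.

**Comparison with other proofs.** Every route uses the Dirichlet integral and a form of Theorem 1. The table lists what each needs in addition to obtain the weights. The three middle rows describe how the general methods of Section 1 apply to this problem.

| Route | Additional objects | Additional arguments |
|---|---|---|
| Nijssen (2008) | Admissible permutations, side branches | Decompose trees along each path; expand a product of sums; recover (5) by induction |
| Inside–outside | Trees with a hole | Factor a tree at a node; decompose a tree with a hole at the parent of the hole |
| Differentiation | $u(\emptyset)$ as a polynomial, its partial derivatives | Identify (3) with a derivative; prove reverse differentiation correct on a circuit with shared nodes |
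| Branching process | Posterior stop and split probabilities | Show that they generate the posterior; derive a recursion for reaching a node; undo the normalization |
| This paper | Variable leaf factors $a$ | Regroup one finite sum |

This is the sense in which our proof is simpler. It needs no second decomposition of trees, no chain rule and no auxiliary random process, and Theorem 2 is proved without induction. Since Theorem 2 allows all leaf factors within $x$ to change at once, the same identity gives both the weights and the predictions.

## 5. Example

The algorithm is unchanged, so we report no new experiments. Instead we illustrate the proof on data small enough to check by hand.

Take two attributes $A$ and $B$, with each of the four possible examples occurring once. The examples containing $A$ have class 1 and the others have class 2. Let $\gamma=1$, $\delta=2$, $\vec\alpha=(1,1)$ and $s=\ell=1$. The values of $V$, $u$ and $v$ do not change when an item is negated. For $x=\{A,B\}$ we obtain:

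| $I$ | $V$ | $u$ | $v$ | $W_1$ | $W_2$ | $720\,w_1$ | $720\,w_2$ |
|---|---|---|---|---|---|---|---|
| $\emptyset$ | 1/30 | 197/360 | 1 | 1/60 | 1/60 | 12 | 12 |
| $\{A\}$ | 1/3 | 7/12 | 7/12 | 1/4 | 1/12 | 105 | 35 |
| $\{B\}$ | 1/6 | 5/12 | 5/12 | 1/12 | 1/12 | 25 | 25 |
| $\{A,B\}$ | 1/2 | 1/2 | 1/2 | 1/3 | 1/6 | 120 | 60 |

The votes are $262/720$ for class 1 and $132/720$ for class 2. They add up to $u(\emptyset)$, and class 1 has probability $131/197$.

For comparison, we enumerate the terms of the nine feasible trees for class 1, in units of $1/720$. The single leaf gives 12. The four trees with root test $A$ give 60, 45, 40 and 30. The four with root test $B$ give 10, 15, 20 and 30. The total is again 262.

## 6. Conclusions

Nijssen's theorem follows from one recursion and one cancellation. The recursion sums over trees by splitting them at the root, and it is linear on the subsets of a test example. The top-down pass computes multipliers that eliminate every unknown of this linear system except the one at the root. These multipliers are the same for all test examples, which is why a single set of weighted rules gives every Bayes optimal prediction.
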